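# Faster, but weaker by the golden ratio: sharp limits for mixed SOCP-SDP relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer, Kim and Kojima proposed mixed second-order cone and semidefinite (SOCP-SDP) relaxations of nonconvex quadratic programs, built from the Hessians alone. We determine the best worst-case guarantee available to such relaxations for quadratic maximization over $[-1,1]^n$. Bounds are measured from the objective value at the center of the box, and a relaxation may depend on the Hessian but not on the linear term. The published rules can exceed the basic SDP bound by a factor of $n/6$. We show that one diagonal splitting always stays within the golden ratio $\varphi=1.618\ldots$, and that this constant is optimal in two senses. For every $\varepsilon>0$ and infinitely many $n$, there is a Hessian for which no splitting with blocks of size at most $n-3n^{4/5}$ beats $\varphi-\varepsilon$. For infinitely many $n$, there is also a Hessian for which no lifted relaxation with at most $2^{n^\gamma}$ convex constraints, each of dimension at most $n^\gamma$, beats $\varphi-\varepsilon$. Here $\gamma>0$ depends only on $\varepsilon$.

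**Keywords** Nonconvex quadratic programming · Semidefinite programming · Second-order cone programming · Difference of convex · Extended formulations

## 1 Introduction

The SDP relaxation of a nonconvex quadratic program is strong, but it contains one large semidefinite block. Burer, Kim and Kojima [4] replace that block by smaller ones. They split each quadratic form into a block-diagonal part, which is lifted, and a convex part, which is left to SOCP. The block size is meant to regulate the loss in bound quality. They study the loss experimentally, and they suggest better partitions and overlapping blocks as ways to reduce it.

In this paper, we ask how far the loss can be reduced. We treat box-constrained problems, and we keep one feature of the procedures in [4]: the relaxation is constructed without looking at the linear term. The *ratio* of a relaxation is the largest factor, over all linear terms, by which its bound exceeds the basic SDP bound. Both bounds are measured from the center of the box.

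The answer is the golden ratio $\varphi=(1+\sqrt5)/2$. Every Hessian has a diagonal splitting of ratio at most $\varphi$ (Theorem 1), whereas all four variants in [4] can have ratio at least $n/6$. In the worst case as $n\to\infty$, blocks of size up to $n-3n^{4/5}$ do not improve this constant, even if they overlap in a chordal pattern (Theorem 2 and Corollary 1).

Our main result, Theorem 3, removes the restriction to splittings. To guarantee a ratio below $\varphi-\varepsilon$, a lifted convex relaxation needs either more than $2^{n^\gamma}$ constraints or a constraint of dimension more than $n^\gamma$, where $\gamma=\gamma(\varepsilon)>0$. Thus a convex quadratic program in the original variables already has the best constant guarantee among all polynomial-size LPs, SOCPs, and SDPs with blocks of order $n^{o(1)}$.

These results have limits. The splitting in Theorem 1 costs one SDP per Hessian, although an approximate solution gives a proportionate guarantee. The lower bounds concern worst-case Hessians, and they do not apply to relaxations tuned to the linear term.

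### 1.1 Notation

We write $\mathbb S^n$ for the symmetric matrices, $\succeq$ for the semidefinite order, and $M\bullet N:=\operatorname{trace}(M^TN)$. The identity and zero matrices are $I$ and $O$. The all-ones vector is $e$, the indicator of a set $S$ is $1_S$, and $\circ$ is the componentwise product. We put $[n]:=\{1,\dots,n\}$ and $\beta:=1/\varphi=\varphi-1$, so that

$$\frac{1+2\beta}{1+\beta^2}=\varphi. \tag{1}$$

For $\sigma\in\{\pm1\}^N$ and $F\subseteq[N]$, let $\chi_F(\sigma):=\prod_{j\in F}\sigma_j$. The Fourier coefficients of a function $g$ are $\hat g(F):=\mathbb E[g\chi_F]$. Expectations are uniform unless another distribution is named.

## 2 The problem and earlier work

For $Q\in\mathbb S^n$ and $c\in\mathbb R^n$, we consider maximizing $x^TQx+2c^Tx$ over $[-1,1]^n$. With $Q$ fixed, the basic SDP bound is

$$v(c):=\max\{Q\bullet X+2c^Tx:\ \operatorname{diag}(X)\le e,\ X\succeq xx^T\}\ \ge 0. \tag{2}$$

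A *splitting* is a symmetric matrix $D\succeq Q$. It replaces $Q\bullet X$ in (2) by the concave function $D\bullet X-x^T(D-Q)x$. In terms of $Y:=X-xx^T$, the resulting bound is

$$v_D(c):=\max\{x^TQx+2c^Tx+D\bullet Y:\ Y\succeq O,\ Y_{jj}\le1-x_j^2\ (j\in[n])\}\ \ge v(c). \tag{3}$$

For block-diagonal $D$, this is relaxation (8) of [4] after a sign change, the affine map from $[0,1]^n$ to $[-1,1]^n$, and removal of the constant term. The *ratio* of $D$ is the infimum of all $\rho\ge0$ such that $v_D(c)\le\rho\,v(c)$ for every $c$. The experiments in [4] use a different normalization, in which the objective vanishes at a vertex of the box.

We will use two standard facts. First, SDP duality gives, for every $A\in\mathbb S^n$,

$$\max\{A\bullet X: X\succeq O,\ \operatorname{diag}(X)\le e\}=\min\{\operatorname{trace}\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq O,\ \Lambda\succeq A\}. \tag{4}$$

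Second, each feasible pair in (2) consists of the first two moments of a random vector. Hence, for $d_j\ge0$,

$$x^TQx+2c^Tx\le d_0+\sum_{j=1}^nd_jx_j^2\ \text{ on }\mathbb R^n\quad\Longrightarrow\quad v(c)\le d_0+\sum_{j=1}^nd_j. \tag{5}$$

If $D$ may depend on $c$, the optimal multipliers of (2) give a diagonal splitting with no loss; see Billionnet and Elloumi [1] for the binary case. Saxena et al. [21], Dong [7], Nohra et al. [16], and Lambert and Porumbel [14] approach SDP bounds by generating convex quadratic cuts adaptively. We do not know of an earlier sharp constant for relaxations that must serve all linear terms.

On the negative side, Fawzi [8] showed that the $3\times3$ semidefinite cone has no exact SOCP representation. Braun et al. [2] exhibited a spectrahedron that small LPs approximate badly. The work closest to Theorem 3 is that of Chan et al. [5] and Kothari et al. [13] on LP relaxations of constraint satisfaction problems.

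Their hard instances involve only a small fraction of the variables. With a fixed Hessian, our construction needs instances that cover all variables evenly and are refuted by an eigenvalue bound. Brown-Cohen and Raghavendra [3] treat instances spread over all variables, but for predicates supporting a pairwise uniform distribution, which ours does not. The recent bounds of Kothari and Lin [12] apply to all small SDPs, so they do not separate (2) from cheaper relaxations. We therefore prove the required bound directly in Sect. 4.

## 3 Relaxations obtained by splitting

### 3.1 A simple case: diagonal splittings

We begin with the positive result.

**Theorem 1** *Let $\kappa\ge1$, and let $D$ be diagonal with $D\succeq O$, $D\succeq Q$ and $\operatorname{trace}D\le\kappa\,v(0)$. Then $D$ has ratio at most $(\kappa+\sqrt{\kappa^2+4})/2$. In particular, every $Q$ has a diagonal splitting of ratio at most $\varphi$.*

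*Proof* Let $\rho$ be the stated number and $\lambda:=1/\rho\in(0,1)$, so that $\rho-\lambda=\kappa$. Fix $c$. Since $D$ is diagonal and nonnegative, there is $x\in[-1,1]^n$ with

$$v_D(c)=x^TQx+2c^Tx+\operatorname{trace}D-x^TDx.$$

Let $X^*$ attain $v(0)$. The pair $(\lambda x,\ \lambda^2xx^T+(1-\lambda^2)X^*)$ is feasible for (2). Multiplying its value by $\rho$ gives

$$\rho\,v(c)\ge\lambda x^TQx+2c^Tx+\kappa\,v(0).$$

Therefore

$$\rho\,v(c)-v_D(c)\ge\lambda x^TDx+(1-\lambda)x^T(D-Q)x\ge0.$$

By (4), $\kappa=1$ is attainable. □

Scaling a relaxed solution by $1/\varphi$ also occurs, for a different problem, in Klimm et al. [11].

*Example 3.1* Let $n$ be even, let $W:=\operatorname{Diag}(1,1/n,\dots,1/n)$ have order $n/2$, and put

$$Q:=\begin{pmatrix}O&W\\W&O\end{pmatrix}.$$

Then $v(0)=2\operatorname{trace}W\le3$. For the partition into two halves, both shifts of [4] give $D=I$. Algorithm 2 of [4] then lowers each diagonal block of $D-Q$ in turn as far as semidefiniteness permits, which gives $D=\operatorname{Diag}(W^2,I)$. In all four variants, $v_D(0)\ge\operatorname{trace}D\ge n/2$. The ratio is thus at least $n/6$.

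### 3.2 Large and overlapping blocks

One might expect large blocks to improve on Theorem 1. The next result shows that a single zero submatrix in $D$, of order much smaller than $n$, can prevent this.

**Theorem 2** *Let $\varepsilon>0$, let $q$ be a sufficiently large prime, and put $n:=q^2$. There is $Q\in\mathbb S^n$, with exactly one positive eigenvalue, that has the following property. If a splitting $D$ satisfies $D_{ST}=O$ for disjoint $S,T\subseteq[n]$ with $|S|,|T|\ge n^{4/5}$, then its ratio is at least $\varphi-\varepsilon$.*

*Proof* Put $\delta:=q^{-2/5}$, $t:=\lceil16/\delta\rceil$ and $K:=\ln q$. All $o(1)$ terms refer to $q\to\infty$ and are uniform in $D,S,T$.

Identify $[n]$ with the affine plane $\mathbb F_q^2$, and let $\mathcal L$ consist of the $tq$ lines in $t$ parallel classes. Write $m(x)$ for the mean of all entries of $x$, and $m_L(x)$ for the mean over a line $L$. Define

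$$x^TQx:=m(x)^2-K\sum_{L\in\mathcal L}\big(m_L(x)-m(x)\big)^2.$$

This is a square minus a semidefinite form, and $e^TQe=1$. So $Q$ has exactly one positive eigenvalue, and $v(c)\ge1$ for all $c$.

We first bound the SDP. For $L\in\mathcal L$, choose $s_L\in\{0,\pm1\}^n$ supported on $L$, with $(q-1)/2$ entries of each sign. Let $c_L:=\beta s_L/q$. The inequality $a^2-K(b-a)^2\le\frac K{K-1}b^2$ and Bessel's inequality give

$$x^TQx\le\frac K{K-1}m_L(x)^2,\qquad m_L(x)^2+(s_L^Tx/q)^2\le\frac1q\sum_{j\in L}x_j^2.$$

Also $2c_L^Tx\le\beta^2+(s_L^Tx/q)^2$. By (5),

$$v(0)\le1+o(1),\qquad v(c_L)\le1+\beta^2+o(1). \tag{6}$$

If $v_D(0)>2$, we are done. Otherwise, (3) and (4) provide a diagonal $\Lambda\succeq O$ with $\operatorname{trace}\Lambda\le2$ and $M:=\Lambda-D\succeq O$. Write $\|x\|_M:=(x^TMx)^{1/2}$, and note that $M_{ST}=O$.

Next we choose a line. For each parallel class, consider the map that replaces $x_j$ by $m_L(x)-m(x)$, where $L$ is the line of that class through $j$. These maps are orthogonal projections. Their ranges are mutually orthogonal because nonparallel lines meet in exactly one point. With $\alpha:=|S|/n\ge\delta$, it follows that

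$$q\sum_{L\in\mathcal L}(m_L(1_S)-\alpha)^2\le\|1_S\|_2^2=\alpha q^2.$$

So at most $4q/\alpha\le tq/4$ lines contain fewer than $\delta q/2$ points of $S$. The same holds for $T$. At least $tq/2$ lines remain, and each point lies on $t$ lines of $\mathcal L$. Hence some $L\in\mathcal L$ satisfies

$$|L\cap S|\ge\delta q/2,\qquad|L\cap T|\ge\delta q/2,\qquad\sum_{j\in L}\Lambda_{jj}\le4/q. \tag{7}$$

We claim that $\|1_L\|_M=o(1)$. Suppose $f$ is supported on $L$ and has sum zero. Its mean vanishes on every line in the class of $L$, and all other lines meet $L$ once. Thus

$$-f^TQf\le Kt\|f\|_2^2/q^2. \tag{8}$$

Let $g_S:=q\,1_{L\cap S}/|L\cap S|$, and define $g_T$ likewise. Both $f=g_S-g_T$ and $f=1_L-g_S$ have sum zero, $\|f\|_\infty\le2/\delta$ and $\|f\|_2^2\le4q/\delta$. Since $M\preceq\Lambda-Q$, both satisfy

$$\|f\|_M^2\le\frac{16}{\delta^2q}+\frac{4Kt}{\delta q}=o(1).$$

Now $g_S^TMg_T=0$, so $\|g_S\|_M\le\|g_S-g_T\|_M=o(1)$. The triangle inequality proves the claim.

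Finally, let $y:=e-1_L$. Using (7), the claim, and $\|e\|_M^2=\operatorname{trace}\Lambda-e^TDe\le1$, we obtain

$$y^TDy=y^T\Lambda y-\|y\|_M^2\ge\operatorname{trace}\Lambda-\|e\|_M^2-o(1)=e^TDe-o(1)\ge1-o(1).$$

The pair $(x,Y)=(s_L,yy^T)$ is feasible for (3), and $s_L^TQs_L\ge-o(1)$ by (8). Hence $v_D(c_L)\ge1+2\beta-o(1)$. The result follows from (6) and (1). □

Theorem 2 covers partitions as well as the chordal extension suggested in [4, Sect. 5].

**Corollary 1** *Let $\varepsilon$ and $Q$ be as in Theorem 2. Suppose the off-diagonal nonzeros of a splitting $D$ lie on the edges of a chordal graph whose cliques have size at most $n-3n^{4/5}$. Then $D$ has ratio at least $\varphi-\varepsilon$. In particular, this holds for every block-diagonal splitting with blocks of at most that size.*

*Proof* A chordal graph with clique number $w$ has treewidth $w-1$. By [19], it has a set $Z$ of at most $w$ vertices whose removal leaves components of size at most $(n-|Z|)/2$. These components can be grouped into two sets $S,T$, each of size at least $(n-|Z|)/3\ge n^{4/5}$. Then $D_{ST}=O$. □

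## 4 General relaxations

Section 3 leaves open whether many splittings at once, or constraints of a different kind, could beat $\varphi$. We now rule this out for small formulations. Section 4.1 constructs the Hessian, Sects. 4.2–4.3 construct the linear terms, and Sects. 4.4–4.5 prove the bound.

### 4.1 The model and the Hessian

An *$(R,d)$-relaxation* for $Q$ consists of a set

$$\mathcal P=\{\xi\in\mathbb R^p:\ L_r(\xi)\in\mathcal K_r\ \ (r=1,\dots,R)\}$$

and affine maps $x(\xi)\in\mathbb R^n$ and $x_0(\xi)\in\mathbb R$. Here $R\ge1$, $p$ is arbitrary, each $L_r$ is affine, and each $\mathcal K_r\subseteq\mathbb R^d$ is convex. We require that every $x\in[-1,1]^n$ have a *lift* $\xi\in\mathcal P$ with $x(\xi)=x$ and $x_0(\xi)=x^TQx$. The bound is

$$v_{\mathcal P}(c):=\sup\{x_0(\xi)+2c^Tx(\xi):\xi\in\mathcal P\},$$

and the ratio is defined as before.

Linear equations are free, since they can be eliminated. A semidefinite block of order $k$ has dimension $k(k+1)/2$. A second-order cone of dimension $k$ decomposes into at most $k$ constraints of dimension three. The model also admits linear cuts and exact convex hulls of small subproblems. It need not be weaker than (2).

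**Lemma 1** *If $\psi$ is affine and nonnegative on $\mathcal P$, then $\psi(\xi)=\sum_r\psi_r(L_r(\xi))$, where each $\psi_r$ is affine on $\mathbb R^d$ and nonnegative on $L_r(\mathcal P)$.*

*Proof* Replacing $\mathcal K_r$ by $L_r(\mathcal P)$ does not change $\mathcal P$. A relative interior point of $\mathcal P$ then maps into the relative interior of every $\mathcal K_r$ [20, Theorem 6.6]. Lagrangian duality [20, Theorem 28.2] gives vectors $y_r$ such that

$$\psi(\xi)+\sum_ry_r^T(u_r-L_r(\xi))\ge0\qquad\text{for all }\xi\in\mathbb R^p,\ u_r\in\mathcal K_r.$$

So $\psi-\sum_ry_r^TL_r$ is a constant $\psi_0$. The numbers $\alpha_r:=\inf_{u\in\mathcal K_r}y_r^Tu$ are finite, and $\psi_0+\sum_r\alpha_r\ge0$. Take $\psi_r(u):=y_r^Tu-\alpha_r$, and add this last nonnegative constant to $\psi_1$. □

Fix $\eta\in(0,1/4)$, and put $h:=\lceil14/\eta\rceil$ and $K:=(1+1/\eta)/(1-\eta)$. A *clause* on $N$ variables is a sequence

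$$C=((j_1,s_1),\dots,(j_h,s_h))\in([N]\times\{\pm1\})^h.$$

We say that $\sigma\in\{\pm1\}^N$ *satisfies* $C$ if the numbers $s_i\sigma_{j_i}$ are all equal.

The vector $x$ consists of $y\in\mathbb R^N$ and, for every clause $C$, variables $u_C$, $w_C$ and $z^\pm_{C,i}$ for $i\in[h]$. Thus $n=N+(2h+2)(2N)^h$. Define

$$x^TQx:=\frac{\|y\|_2^2}N-K\sum_{C,i,\pm}\big(z^\pm_{C,i}-\ell^\pm_{C,i}\big)^2,\qquad\ell^\pm_{C,i}:=s_iy_{j_i}-w_C\pm u_C. \tag{9}$$

For a probability distribution $\omega$ on clauses, define $c_\omega$ by $c_\omega^Tx=\beta\,\mathbb E_{C\sim\omega}u_C$. Let $f_\omega(\sigma)$ be the probability that $\sigma$ satisfies $C\sim\omega$. We call $\omega$ *expanding* if

$$\mathbb E_{C\sim\omega}\ \min_{w\in\mathbb R}\ \frac1h\sum_{i=1}^h(s_iy_{j_i}-w)^2\ge(1-\eta)\frac{\|y\|_2^2}N\qquad\text{for all }y\in\mathbb R^N. \tag{10}$$

**Proposition 1** *For the matrix $Q$ in (9), the following hold.*

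(a) *For each $\sigma\in\{\pm1\}^N$ there is $x\in[-1,1]^n$ with $x^TQx=1$ and $c_\omega^Tx=\beta f_\omega(\sigma)$ for all $\omega$.*

(b) *If $\omega$ is expanding, then $1\le v(c_\omega)\le\beta^2+(1+\eta)/(1-\eta)$.*

*Proof* (a) Set $y=\sigma$. If $C$ is satisfied, let $w_C$ be the common value of the $s_i\sigma_{j_i}$ and let $u_C=1$. Otherwise let $w_C=u_C=0$. In both cases $\ell^\pm_{C,i}\in\{\pm1\}$, and we set $z^\pm_{C,i}=\ell^\pm_{C,i}$.

(b) The lower bound follows from (a). For the upper bound, average over $C\sim\omega$, a uniform $i$ and a uniform sign. For every $x\in\mathbb R^n$, (10) gives

$$\mathbb E\,\ell^2=\mathbb E(s_iy_{j_i}-w_C)^2+\mathbb E\,u_C^2\ge(1-\eta)\big(\|y\|_2^2/N+\mathbb E\,u_C^2\big).$$

Moreover, $\ell^2\le(1+\eta)z^2+(1+1/\eta)(z-\ell)^2$ and $2\beta u_C\le\beta^2+u_C^2$. The sum in (9) is at least $\mathbb E(z-\ell)^2$, so

$$x^TQx+2c_\omega^Tx\le\beta^2+\frac{1+\eta}{1-\eta}\,\mathbb E\,z^2.$$

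Now apply (5). □

### 4.2 Locally semidefinite matrices

We use the nonbipartite graphs of Lubotzky, Phillips and Sarnak [15]. For infinitely many $m$, they provide a 6-regular graph $G$ on $m$ vertices with girth at least $\frac23\log_5m$ and smallest adjacency eigenvalue at least $-2\sqrt5$. From now on, $m$ is one of these values and is sufficiently large in terms of $\eta$.

Fix $\theta\in(0,1)$ with $h\arccos(\theta^2)/\pi\le\eta$. The idea of using correlations that alternate and decay with distance, followed by Gaussian rounding, is due to Charikar, Makarychev and Makarychev [6]. We give a proof of the version we need, based only on girth.

**Lemma 2** *There are $\gamma_1\in(0,1]$, depending only on $\theta$, and $\Gamma\in\mathbb S^m$ with the following properties. The diagonal entries of $\Gamma$ are $1$, its entries on edges of $G$ are at most $-\theta^2$, and its principal submatrices of order at most $m^{\gamma_1}$ are positive semidefinite.*

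*Proof* Let $k:=\lfloor\frac14\log_5m\rfloor$. Since $2k$ is less than the girth, nonbacktracking walks of length at most $k$ from a given vertex have distinct endpoints. Let $\Gamma^0$ have entry $(-\theta)^r$ for pairs at distance $r\le k$, and $0$ for all other pairs. Put

$$\delta:=\frac{\theta^{k/2}}{1-\theta^{1/2}},\qquad\Gamma:=\frac{\Gamma^0+\delta I}{1+\delta}.$$

The first two properties hold because $\delta\to0$. Choose $\gamma_1$ so that $km^{2\gamma_1}\le\theta^{-k/4}$ for large $m$.

Let $S$ be a set of at most $m^{\gamma_1}$ vertices. Form a subgraph $G'$ from $S$ and all paths of length at most $k$ joining two members of $S$. It has at most $k|S|^2\le\theta^{-k/4}$ vertices.

Let $A_r$ be the symmetric matrix counting nonbacktracking walks of length $r$ in $G'$. Cutting a walk into pieces of length at most $k$ bounds the row sums of $A_r$ by $\theta^{-(k/4)\lceil r/k\rceil}$. Hence $\|A_r\|\le\theta^{-r/2}$ for $r>k$. The series $T(\zeta):=\sum_{r\ge0}\zeta^rA_r$ therefore converges uniformly for $|\zeta|\le\theta$, and its terms with $r>k$ have total norm at most $\delta$.

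Let $\Delta$ be the diagonal degree matrix of $G'$. Extending walks by one step gives $A_2=A_1^2-\Delta$ and $A_{r+1}=A_rA_1-A_{r-1}(\Delta-I)$ for $r\ge2$. These yield the classical identity

$$T(\zeta)\big(I-\zeta A_1+\zeta^2(\Delta-I)\big)=(1-\zeta^2)I.$$

So $T(\zeta)$ is nonsingular on $[-\theta,0]$. As $T(0)=I$, continuity gives $T(-\theta)\succ O$. The $S\times S$ submatrix of $\sum_{r\le k}(-\theta)^rA_r$ is $\Gamma^0_{SS}$. Thus $\Gamma^0_{SS}+\delta I\succeq O$. □

### 4.3 How to choose the linear terms

Put

$$t:=\lfloor m^{\gamma_1}/2\rfloor,\qquad M:=t^6,\qquad N:=m^2M.$$

Attach each $j\in[N]$ to a vertex $\nu(j)$ of $G$, with $mM$ indices per vertex. Our linear terms are indexed by *colors* $a\in[M]^N$ and signs $b\in\{\pm1\}^N$.

A *cell* is the set of indices with a given vertex and a given color. We call $a$ *balanced* if each of the $mM$ cells has size between $1$ and $(1+\eta/2)m$. For uniform $a$, each cell size is binomial with mean $m$, and $mM\le m^7$. By Chernoff's bound, $a$ is balanced with probability at least $1/2$.

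For balanced $a$, define a distribution $\omega_{a,b}$ on clauses as follows. Choose a uniform color and a stationary random walk $\nu_1,\dots,\nu_h$ on $G$. Independently for each $i$, choose $j_i$ uniformly in the cell with that color and vertex $\nu_i$. Set $s_i:=(-1)^ib_{j_i}$.

**Lemma 3** *If $a$ is balanced, then $\omega_{a,b}$ is expanding.*

*Proof* Fix $y$. The number $V:=\mathbb E\,y_{j_i}^2$ does not depend on $i$, and balance gives $V\ge\|y\|_2^2/((1+\eta/2)N)$. Let $\bar y_i$ be the mean of $b_jy_j$ over the $i$-th chosen cell, and let $\bar V:=\mathbb E\,\bar y_i^2\le V$.

The negative of the walk's transition matrix has eigenvalues in $[-1,3/4]$. For $\lambda$ in this interval,

$$\sum_{i,i'\in[h]}\lambda^{|i-i'|}\le7h.$$

Indeed, each row sum is at most $(1+\lambda)/(1-\lambda)$ if $\lambda\ge0$, and at most $1$ if $\lambda<0$. Expanding in eigenvectors for each color gives $\mathbb E(\sum_i(-1)^i\bar y_i)^2\le7h\bar V$. By conditional independence,

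$$\mathbb E\Big(\sum_is_iy_{j_i}\Big)^2\le7h\bar V+h(V-\bar V)\le7hV.$$

The minimizing $w$ in (10) is the mean of the $s_iy_{j_i}$. So the left side of (10) is at least $(1-7/h)V\ge(1-\eta)\|y\|_2^2/N$. □

### 4.4 A test functional

For any $a\in[M]^N$, define $\Gamma^a\in\mathbb S^N$ by $\Gamma^a_{jj'}:=\Gamma_{\nu(j)\nu(j')}$ if $a_j=a_{j'}$, and $\Gamma^a_{jj'}:=0$ otherwise. Lemma 2 implies $\Gamma^a_{FF}\succeq O$ whenever $|F|\le2t$.

For such $F$, let $\mu_{a,F}$ be the distribution of the signs of a centered Gaussian vector with covariance $\Gamma^a_{FF}$. These distributions have consistent marginals, and $\mu_{a,F}$ depends only on the colors in $F$. Let $\lambda_a(F)$ be the mean of $\chi_F$ under $\mu_{a,F}$. It vanishes if some color occurs exactly once in $F$. Define

$$H_a:=\sum_{|F|\le2t}\lambda_a(F)\chi_F,\qquad\Phi(g):=\mathbb E_{a,b,\sigma}\big[H_a(b\circ\sigma)\,g(a,b,\sigma)\big].$$

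Since $|\lambda_a(F)|\le1$, Parseval's identity gives, for all functions $g(a,b)$ and $g'(\sigma)$,

$$|\Phi(gg')|\le(\mathbb E\,g^2)^{1/2}(\mathbb E\,g'^2)^{1/2}. \tag{11}$$

Let $Z(a,b,\sigma):=1-2\eta-f_{\omega_{a,b}}(\sigma)$ if $a$ is balanced, and $Z(a,b,\sigma):=0$ otherwise.

**Lemma 4** $\Phi(Z)\le-\eta/2$.

*Proof* Fix balanced $a$ and any $b$, and put $\tau:=b\circ\sigma$. If a function depends only on $\tau_F$ with $|F|\le2t$, integrating it against $H_a(\tau)$ gives its mean under $\mu_{a,F}$. This applies to single clauses, since $h\le2t$.

A clause in the support of $\omega_{a,b}$ is satisfied exactly when $\tau_{j_i}\ne\tau_{j_{i+1}}$ for all $i<h$. Consecutive indices have the same color and adjacent vertices, so their Gaussian correlation is at most $-\theta^2$. Each condition therefore fails with probability at most $\arccos(\theta^2)/\pi\le\eta/h$. Hence $\mathbb E_\sigma[H_a(\tau)Z]\le(1-2\eta)-(1-\eta)=-\eta$. At least half of all $a$ are balanced. □

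We next show that $\Phi$ is almost nonnegative on product sets. This general plan, with a truncated density, is also followed in [3]. The decomposition in the proof comes from Göös et al. [10] and Kothari et al. [13]. The Fourier estimate follows the approach of Gavinsky et al. [9] to random matchings.

We need the hypercontractive inequality [17, Chap. 9], which states that $\sum_F(p-1)^{|F|}\hat g(F)^2\le(\mathbb E|g|^p)^{2/p}$ for $1\le p\le2$. Take $p=t/(t-1)$. If $g$ is $\{0,1\}$-valued with mean $\alpha$, we obtain

$$\Big(\sum_{|F|=k}\hat g(F)^2\Big)^{1/2}\le t^{k/2}\alpha^{1-1/t}\le4t^{k/2}(\alpha+4^{-t}). \tag{12}$$

The last step follows by treating $\alpha\ge4^{-t}$ and $\alpha<4^{-t}$ separately.

**Proposition 2** *For every set $\mathcal A$ of pairs $(a,b)$ and every $\mathcal B\subseteq\{\pm1\}^N$, we have $\Phi(1_{\mathcal A}1_{\mathcal B})\ge-2^{1-t/2}$.*

*Proof* We first divide $\mathcal A$ into pieces. Regard $(a,b)$ as a word of length $N$ over an alphabet of size $2M$. While the remaining part of $\mathcal A$ has probability at least $2^{-t}$, choose an inclusion-maximal $J\subseteq[N]$ such that some assignment of letters to $J$ occurs in at least an $M^{-|J|}$ fraction of that part. The empty set qualifies, so $J$ exists. Remove the words with this assignment as a piece $\mathcal A_0$.

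Let $\alpha$ be the density of $\mathcal A_0$ among all words with that assignment. Then $\alpha\ge2^{|J|-t}$, so

$$|J|\le t,\qquad\alpha\ge2^{-t}.$$

By maximality, each assignment to a set $F$ disjoint from $J$ has probability at most $M^{-|F|}$ within $\mathcal A_0$. Thus every event $\mathcal E$ determined by the letters in $F$ satisfies

$$\Pr(\mathcal E\mid\mathcal A_0)\le2^{|F|}\Pr(\mathcal E). \tag{13}$$

By (11), the final remainder contributes at least $-2^{-t/2}$. It is therefore enough to prove that each piece satisfies $\Phi(1_{\mathcal A_0}1_{\mathcal B})\ge-2^{-t}\Pr(\mathcal A_0)$.

Fix a piece, its letters on $J$, and $\sigma_J$. This fixes $\tau_J:=b_J\circ\sigma_J$. Expectations now run over the coordinates outside $J$, and all sets $F$ avoid $J$. Let $g_a(b)$ and $g'(\sigma)$ be the restricted indicators of $\mathcal A_0$ and $\mathcal B$. Write $\alpha_a:=\mathbb E_bg_a$ and $\alpha':=\mathbb E g'$, so that $\mathbb E_a\alpha_a=\alpha$. The conditional contribution of the piece is

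$$T:=\mathbb E_a\sum_F\kappa_a(F)\,\hat g_a(F)\,\hat g'(F),\qquad\kappa_a(F):=\sum_{\substack{F'\subseteq J\\|F|+|F'|\le2t}}\lambda_a(F\cup F')\chi_{F'}(\tau_J).$$

Our goal is $T\ge-2^{-t}\alpha$. The coefficients have three properties.

(i) We have $|\kappa_a(F)|\le2^t$, and $\kappa_a(F)=0$ if $|F|>2t$.

(ii) If $|F|\le t$, all $F'\subseteq J$ occur in the sum. Then $\kappa_a(F)$ is $2^{|J|}$ times the $\mu_{a,F\cup J}$-mean of $\chi_F$ multiplied by the indicator that the signs on $J$ equal $\tau_J$. Consequently $|\kappa_a(F)|\le\kappa_0:=\kappa_a(\emptyset)$. The number $\kappa_0$ does not depend on the colors outside $J$.

(iii) We have $\kappa_a(F)=0$ outside the event $\mathcal E_F$ that every $j\in F$ shares its color with another member of $F\cup J$.

Let $|F|=k$ with $1\le k\le2t$, and reveal the colors in $F$ one at a time. On $\mathcal E_F$, at least $k/2$ of them repeat a color from $J$ or from earlier in $F$. Each repetition has conditional probability at most $3t/M$. Hence

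$$\Pr(\mathcal E_F)\le2^k(3t/M)^{k/2}.$$

Put $w_a:=4(\alpha_a+4^{-t})$. From (13) and $4^{-t}\le\alpha$, we get

$$\mathbb E\,w_a\le8\alpha,\qquad\mathbb E[w_a1_{\mathcal E_F}]\le8\alpha\,4^k(3t/M)^{k/2}.$$

Applying Cauchy–Schwarz and (12), twice each, gives

$$\begin{aligned}
\mathbb E_a\sum_{|F|=k}1_{\mathcal E_F}|\hat g_a(F)\hat g'(F)|
&\le t^{k/2}\,\mathbb E_a\Big[w_a\Big(\sum_{|F|=k}1_{\mathcal E_F}\hat g'(F)^2\Big)^{1/2}\Big]\\
&\le t^{k/2}(\mathbb E\,w_a)^{1/2}\Big(\sum_{|F|=k}\mathbb E[w_a1_{\mathcal E_F}]\,\hat g'(F)^2\Big)^{1/2}\\
&\le32\,\alpha(\alpha'+4^{-t})\,\zeta^k,
\end{aligned}$$

where $\zeta:=2t(3t/M)^{1/4}=2(3/t)^{1/4}$. For large $m$, we have $\zeta\le1/128$.

The term $F=\emptyset$ of $T$ equals $\kappa_0\alpha\alpha'$. Use (ii) for $1\le k\le t$ and (i) for $k>t$, together with (iii). This gives

$$T\ge\kappa_0\alpha\alpha'-\tfrac12\kappa_0\alpha(\alpha'+4^{-t})-128\cdot2^t\zeta^{t+1}\alpha\ \ge\ -\tfrac12\,2^{-t}\alpha-64^{-t}\alpha\ \ge\ -2^{-t}\alpha.$$

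Averaging over $\sigma_J$ and multiplying by $(2M)^{-|J|}$ proves the required bound for the piece. □

### 4.5 The lower bound

Proposition 2 extends from product sets to nonnegative matrices of low rank.

**Lemma 5** *Suppose $g(a,b,\sigma)\in[0,1]$ has rank at most $k$ as a matrix with rows $(a,b)$ and columns $\sigma$. Then, for every positive integer $P$,*

$$\Phi(g)\ge-P^k2^{1-t/2}-2k/P.$$

*Proof* Choose an Auerbach basis of the column space in the maximum norm, that is, a basis of unit vectors whose coordinate functionals have norm one. This gives $g=\sum_{i=1}^kg_i(a,b)g_i'(\sigma)$ with $|g_i|\le1$ and $|g'_i|\le1$, after adding zero terms if necessary.

Divide $[-1,1]^k$ into $P^k$ cubes of side $2/P$. Group the vectors $\sigma$ by the cube containing $(g_i'(\sigma))_{i\le k}$, and replace each column of $g$ by one fixed column from its group. By (11), this changes $\Phi(g)$ by at most $2k/P$.

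The new matrix is a sum of at most $P^k$ terms $u(a,b)1_{\mathcal B}(\sigma)$ with $0\le u\le1$. Since $u=\int_0^11_{\{u>s\}}\,ds$, Proposition 2 bounds the value of $\Phi$ on each term below by $-2^{1-t/2}$. □

We can now prove the main result.

**Theorem 3** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for infinitely many $n$, some $Q\in\mathbb S^n$ has the following property. Every $(R,d)$-relaxation for $Q$ with $R\le2^{n^\gamma}$ and $d\le n^\gamma$ has ratio at least $\varphi-\varepsilon$.*

*Proof* By (1), we may choose $\eta\in(0,1/4)$ so that

$$\frac{1+2\beta(1-2\eta)}{\beta^2+(1+\eta)/(1-\eta)}\ge\varphi-\varepsilon.$$

Take $Q$ from (9), with $N$ as in Sect. 4.3. Then $n\le(2h+3)(2m^8)^h$, while $t=\lfloor m^{\gamma_1}/2\rfloor$. So there is $\gamma>0$, depending only on $\eta$, such that $n^\gamma+1\le t^{1/3}$ for large $m$.

Consider a relaxation of the stated size. By Lemma 3 and Proposition 1(b), it suffices to find a balanced $a$ and some $b$ with

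$$v_{\mathcal P}(c_{\omega_{a,b}})>1+2\beta(1-2\eta).$$

Suppose there are none. Then, for every balanced $a$ and every $b$, the affine function

$$\psi^{a,b}(\xi):=\frac{1+2\beta(1-2\eta)-x_0(\xi)-2c_{\omega_{a,b}}^Tx(\xi)}{2\beta}$$

is nonnegative on $\mathcal P$. Put $\psi^{a,b}:=0$ for unbalanced $a$.

Let $\xi_\sigma\in\mathcal P$ lift the point given by Proposition 1(a). Then $\psi^{a,b}(\xi_\sigma)=Z(a,b,\sigma)$, and Lemma 1 yields

$$Z(a,b,\sigma)=\sum_{r=1}^R\psi_r^{a,b}\big(L_r(\xi_\sigma)\big).$$

Each summand is a nonnegative matrix of rank at most $d+1\le t^{1/3}$. Its entries are at most $1$ because $Z\le1$. Lemmas 4 and 5, with $P:=2^{\lceil2t^{1/3}\rceil}$, now give

$$\frac\eta2\le-\Phi(Z)\le2^{t^{1/3}}\Big(2^{3t^{2/3}+1-t/2}+2t^{1/3}\,2^{-2t^{1/3}}\Big).$$

The right side tends to zero as $m\to\infty$, which is a contradiction. □

## 5 Conclusions

For box-constrained problems, with bounds measured from the center and relaxations chosen independently of the linear term, the worst-case ratio of the rules in [4] can be reduced from at least $n/6$ to $\varphi$. This is achieved by the choice of splitting alone. Neither blocks of size up to $n-3n^{4/5}$ nor polynomially many additional linear and second-order cone constraints on top of small blocks give a smaller constant for all Hessians. Better partitions may still help on particular data.

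Several questions remain. The exponent $\gamma$ in Theorem 3 is small, and we have not optimized it. Subexponential LPs can reproduce some eigenvalue bounds [18], so it would be interesting to know whether $\gamma$ must tend to zero with $\varepsilon$. Both of our lower bounds also use indefinite Hessians. The best constant for positive semidefinite $Q$, or for the graph Laplacians that arise in maximum cut, may be smaller than $\varphi$.

## References

1. Billionnet, A., Elloumi, S.: Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem. Math. Program. **109**, 55–68 (2007)
2. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Math. Oper. Res. **40**, 756–772 (2015)
3. Brown-Cohen, J., Raghavendra, P.: Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911 (2019)
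4. Burer, S., Kim, S., Kojima, M.: Faster, but weaker, relaxations for quadratically constrained quadratic programs. Comput. Optim. Appl. **59**, 27–45 (2014)
5. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**(4) (2016)
6. Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. In: Proc. STOC, pp. 283–292 (2009)
7. Dong, H.: Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. SIAM J. Optim. **26**, 1962–1985 (2016)
8. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
9. Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R.: Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM J. Comput. **38**, 1695–1708 (2008)
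10. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM J. Comput. **45**, 1835–1869 (2016)
11. Klimm, M., Pfetsch, M.E., Raber, R., Skutella, M.: Packing under convex quadratic constraints. arXiv:1912.00468 (2019)
12. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
13. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proc. STOC, pp. 590–603 (2017)
14. Lambert, A., Porumbel, D.: Using quadratic cuts to iteratively strengthen convexifications of box quadratic programs. Manuscript, Cedric-Cnam, Paris
15. Lubotzky, A., Phillips, R., Sarnak, P.: Ramanujan graphs. Combinatorica **8**, 261–277 (1988)
16. Nohra, C.J., Raghunathan, A.U., Sahinidis, N.V.: SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721 (2021)
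17. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, Cambridge (2014)
18. O'Donnell, R., Schramm, T.: Sherali–Adams strikes back. arXiv:1812.09967 (2018)
19. Robertson, N., Seymour, P.D.: Graph minors. II. Algorithmic aspects of tree-width. J. Algorithms **7**, 309–322 (1986)
20. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
21. Saxena, A., Bonami, P., Lee, J.: Convex relaxations of non-convex mixed integer quadratically constrained programs: projected formulations. Math. Program. **130**, 359–413 (2011)
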